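# The Optimal Rate of Shared-Support Quantization for Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a collection of probability measures on $[0,1]^d$, $d\ge2$, to be replaced by measures on one common set of $K$ atoms. We determine how accurately this can preserve their linearized optimal transport (LOT) embeddings. For large collections, the optimal worst-case error has order $K^{-2/(3d-1)}$, with no regularity assumption. Random atoms attain this rate, and a regular grid does not. For Lipschitz transport maps, we also find the sharp trade-off between the Wasserstein error and the LOT error. It shows that the known rate $K^{-1/(2d)}$ is tight for mean measure quantization and for every near-minimizer of its objective. Better embeddings require worse approximations of the measures themselves.

## 1 Introduction

Linearized optimal transport (Wang et al., 2013) represents a probability measure $\mu$ by the optimal transport map $T^\mu$ from a fixed reference measure. These maps lie in a Hilbert space, so principal component analysis and linear classification can be applied to data made of distributions.

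To handle measures $\mu^{(1)},\dots,\mu^{(N)}$ with large supports, Gachon, Bigot and Cazelles (2026) replace them by probability measures $\nu^{(1)},\dots,\nu^{(N)}$ on a common set $X\subset\mathbb R^d$ of at most $K$ points. We call any such family a *$K$-quantization*. Their method, mean measure quantization (MMQ), minimizes the first of the two errors

$$
\mathcal E_W=\Big(\frac1N\sum_{i=1}^N W_2^2(\mu^{(i)},\nu^{(i)})\Big)^{1/2},\qquad
\mathcal E_{\rm LOT}=\Big(\frac1N\sum_{i=1}^N \|T^{\mu^{(i)}}-T^{\nu^{(i)}}\|^2\Big)^{1/2}.
$$

Their guarantees for LOT-based learning pass through the second error. For Lipschitz transport maps, their argument gives $\mathcal E_W\lesssim K^{-1/d}$ but only $\mathcal E_{\rm LOT}\lesssim K^{-1/(2d)}$.

This loss of a square root could come from the analysis, from the objective $\mathcal E_W$, or from the constraint of a shared support. We show that the analysis is tight, that a different choice of weights removes part of the loss, and that the rest is unavoidable.

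### 1.1 Contributions

1. Theorem 3.1 determines the minimax value of $\mathcal E_{\rm LOT}$ for all $N$ and $K$, up to constants depending only on $d$. For large $N$ it is $K^{-2/(3d-1)}$.
2. Theorem 3.2 determines the best LOT error under a constraint on the Wasserstein error. Corollary 3.3 deduces that $K^{-1/(2d)}$ is the true rate of MMQ for Lipschitz maps.
3. Proposition 3.4 gives one support that is optimal, up to a logarithm, for all measures at once. It also shows that the exact rate of a regular grid is $K^{-2/(3d)}$.
4. Proposition 3.5 shows that the ambient dimension remains in the exponent for data concentrated near a low-dimensional set.

### 1.2 Related works

Bounds on the LOT error are usually derived from the stability of transport maps. Ambrosio's estimate, reported by Gigli (2011), gives the Hölder exponent $1/2$ when one map is Lipschitz. Under regularity assumptions, Berman (2021) and Li and Nochetto (2021) obtain errors of order $\eta^{1/2}$ for discretizations of mesh $\eta$. For arbitrary targets, Delalande and Mérigot (2023) prove the exponent $1/6$. A recent preprint (OpenAI, 2026) obtains the sharp exponent $1/3$ with respect to $W_2$, which gives MMQ the rate $K^{-1/(3d)}$ without regularity. These results bound the effect of a given perturbation. They do not identify the best weights or the best support.

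Our problem also amounts to approximating convex functions by maxima of affine functions with shared slopes. For Lipschitz convex functions, a uniform error $\epsilon$ gives an $L^2$ error $O(\sqrt\epsilon)$ on gradients (Chazal et al., 2010). With the construction of Dudley (1974), this yields $K^{-1/d}$ for one measure. With a fixed net of slopes, it yields $K^{-1/(2d)}$, the best bound uniform in $N$ that we know of. Kamenev (2018) studies non-adaptive polytope approximation, and Bulaich Mehamdi et al. (2025) relate the approximation of one convex function to quantization.

Several of our tools are classical. Random approximation is controlled by volumes of caps in Bárány and Larman (1988). Lemma A.2 is a form of Alexandrov's estimate, and Arya et al. (2019) use the same polarity for polytope approximation. Strong convexity serves as a regularizer of transport potentials in Paty et al. (2020). Local perturbations of a smooth convex function give entropy lower bounds in Bronshtein (1976). Choné and Le Meur (2001) found a related directional obstruction for convex functions on fixed meshes.

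## 2 Background

### 2.1 Optimal transport and the LOT embedding

Throughout, $d\ge2$, $n=d-1$, $Q=[0,1]^d$ and $\Omega=[-1,3]^d$. The reference $\rho$ is uniform on $Q$, and $\|\cdot\|$ is the norm of $L^2(\rho;\mathbb R^d)$. We write $|\cdot|$ for Euclidean norm and for volume. Balls are closed. The positive constants $c,C$ depend only on $d$ and may change from line to line.

By Brenier (1991), every compactly supported probability measure $\mu$ equals $(\nabla\psi)_\#\rho$ for a convex function $\psi$. The map $T^\mu=\nabla\psi$ is unique almost everywhere, and it maximizes $\int y\cdot T(y)\,d\rho$ among maps with $T_\#\rho=\mu$. The LOT embedding of $\mu$ is $T^\mu-\mathrm{Id}$. Since $(T^\mu,T^\nu)_\#\rho$ is a coupling of $\mu$ and $\nu$, we always have $\mathcal E_W\le\mathcal E_{\rm LOT}$.

We call $\mu$ *$L$-smooth* if $\psi$ can be chosen convex on all of $\mathbb R^d$ with an $L$-Lipschitz gradient. This is a condition on the map, and $\mu$ may have atoms.

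### 2.2 Measures on a prescribed support

If $\nu$ has finite support, its potential is a maximum of affine functions. Thus $T^\nu$ is constant on convex polytopes that partition $Q$ up to a null set. We call them the *cells* of the atoms.

Conversely, given a convex Lipschitz function $\varphi$ on $Q$ and a finite set $X$, put

$$
\varphi^*(x)=\max_{y\in Q}\{x\cdot y-\varphi(y)\},\qquad
\varphi_X(y)=\max_{x\in X}\{x\cdot y-\varphi^*(x)\}.
$$

For $\mu\in\mathcal P(Q)$ with potential $\psi$, and for $0\le\lambda\le1$, we define

$$
\mu_{X,\lambda}=(\nabla\varphi_X)_\#\rho,\qquad\text{where }\varphi(y)=\psi(y)+\tfrac\lambda2|y|^2. \tag{1}
$$

This measure is supported on $X$, and its transport map is $\nabla\varphi_X$.

MMQ instead takes for $X$ an optimal quantizer of $\bar\mu=\frac1N\sum_i\mu^{(i)}$, and uses the masses of the Voronoï cells as weights. By Theorem 3.3 of Gachon et al. (2026), $\mathcal E_W^2$ then equals the quantization error $\varepsilon_K(\bar\mu)$. Comparison with a grid gives $\varepsilon_K(\bar\mu)\le dK^{-2/d}$.

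## 3 Main results

For integers $N,K\ge1$, let

$$
\Delta=\min\big\{N^{1/(2d)}K^{-1/d},\ K^{-2/(3d-1)}\big\}.
$$

**Theorem 3.1 (Optimal rate).**

(i) *Let $\mu^{(1)},\dots,\mu^{(N)}\in\mathcal P(Q)$ be arbitrary. Let $X$ consist of $K$ independent samples from $\frac12\bar\mu+\frac12\mathrm{Unif}(\Omega)$. Set $\nu^{(i)}=\mu^{(i)}_{X,\lambda}$, with $\lambda=\Delta$ if $\Delta=K^{-2/(3d-1)}$ and $\lambda=0$ otherwise. Then*
$$\mathbb E\,\mathcal E_{\rm LOT}^2\le C\Delta^2.$$

(ii) *There are $1$-smooth measures $\mu^{(1)},\dots,\mu^{(N)}\in\mathcal P(Q)$ for which every $K$-quantization satisfies $\mathcal E_{\rm LOT}\ge c\Delta$.*

The two parts are proven in Appendices B.1 and C.2. Equivalently, the number of shared atoms needed for accuracy $\delta$ has order

$$
\delta^{-d}\min\{\sqrt N,\ \delta^{-(d-1)/2}\}.
$$

The exponent has a geometric explanation. Adding $\frac\delta2|y|^2$ to a potential changes its gradient by only $O(\delta)$. After this change, the set of acceptable atoms for each $y$ contains a needle of length about $\delta$ and width about $\delta^{3/2}$. A random support meets the needle once $K\delta\cdot\delta^{3(d-1)/2}\gtrsim1$.

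**Wasserstein error against LOT error.** The weights (1) move each measure by about $\lambda$, which for large $N$ is much more than $K^{-1/d}$. The next theorem shows that this is necessary. Define

$$
\delta_K(\lambda)=\big(K^2\lambda^{d+1}\big)^{-1/(2(d-1))}.
$$

As $\lambda$ increases from $K^{-1/d}$ to $K^{-2/(3d-1)}$, this quantity decreases from $K^{-1/(2d)}$ to $K^{-2/(3d-1)}$.

**Theorem 3.2 (Trade-off).**

(i) *Let $K^{-1/d}\le\lambda\le K^{-2/(3d-1)}$. Every finite family of $L$-smooth measures on $Q$ has a $K$-quantization with*
$$\mathcal E_W\le C\lambda\qquad\text{and}\qquad\mathcal E_{\rm LOT}\le C\sqrt{1+L}\;\delta_K(\lambda).$$

(ii) *Let $\lambda\ge K^{-1/d}$ and $N\ge K$. There is a family of $N$ $1$-smooth measures on $Q$ for which every $K$-quantization with $\mathcal E_W\le\lambda$ satisfies $\mathcal E_{\rm LOT}\ge c\,\delta_K(\lambda)$.*

The proof is in Appendices B.2 and C.2. Taking $\lambda=B\sqrt d\,K^{-1/d}$ in (ii) gives the following.

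**Corollary 3.3 (Sharp rate of MMQ).** *Let $B\ge1$ and $N\ge K$. There is a family of $N$ $1$-smooth measures on $Q$ such that every $K$-quantization minimizing $\mathcal E_W$ within a factor $B$ satisfies*
$$\mathcal E_{\rm LOT}\ge c(d,B)\,K^{-1/(2d)}.$$

In particular, the exponent in the bound $\mathcal E_{\rm LOT}\lesssim\varepsilon_K(\bar\mu)^{1/4}$, which underlies Proposition 4.4 of Gachon et al. (2026), cannot be improved.

**Supports chosen before the data.** The atoms can be fixed in advance at little cost, provided they are not placed on a grid.

**Proposition 3.4 (Universal supports and grids).**

(i) *For $K\ge2$, there is a set $X$ of at most $K$ points such that*
$$\sup_{\mu\in\mathcal P(Q)}\ \inf_{\nu\in\mathcal P(X)}\|T^\mu-T^\nu\|\le C\Big(\frac{\log K}{K}\Big)^{2/(3d-1)}.$$

(ii) *For $X=\eta\mathbb Z^d\cap\Omega$ with $0<\eta\le1$, the same supremum lies between $c\eta^{2/3}$ and $C\eta^{2/3}$.*

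See Appendices B.3 and C.3 for the proof.

**Data near a low-dimensional set.** Gachon et al. suggest that intrinsic dimension, as in Weed and Bach (2019), could remove the dependence on $d$. Let $\mathcal N(M,\delta)$ be the number of $\delta$-balls needed to cover $M$. That many atoms give $\mathcal E_W\le\delta$ for all measures on $M$. For LOT, an extra factor $\delta^{-(d-1)/2}$ is sufficient and can be necessary.

**Proposition 3.5 (Thin supports).** *Let $0<\delta\le1$.*

(i) *If $M\subset Q$ is compact and $K\ge\mathcal N(M,\delta)\,\delta^{-(d-1)/2}$, then every finite family in $\mathcal P(M)$ has a $K$-quantization with $\mathcal E_{\rm LOT}\le C\delta$.*

(ii) *Let $M=[0,1]^k\times[0,\delta]^{d-k}$ with $1\le k\le d$. For some family of $1$-smooth measures on $M$, achieving $\mathcal E_{\rm LOT}\le c\delta$ requires $K\ge c\,\delta^{-k-(d-1)/2}$. When $k=1$, one measure suffices.*

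This is proven in Appendices B.1 and C.3.

*Remark 3.6 (Other references).* The minimax rate $\Delta$ is unchanged if $\rho$ has a density on $Q$ bounded above and away from zero. The admissible maps are still the gradients of convex functions, and the $L^2$ norms are equivalent.

## 4 Downstream tasks with quantized measures

Write $\Phi_i=T^{\mu^{(i)}}-\mathrm{Id}$. Consider the covariance operator, the Gram matrix and the LOT barycenter:

$$
\Sigma=\frac1N\sum_i\Phi_i\otimes\Phi_i,\qquad
G_{ij}=\langle\Phi_i,\Phi_j\rangle,\qquad
\beta=\Big(\frac1N\sum_iT^{\mu^{(i)}}\Big)_\#\rho .
$$

Let $\Sigma_K,G_K,\beta_K$ be the same objects for the quantized measures.

**Proposition 4.1.** *Every family of $N$ measures on $Q$ has a $K$-quantization such that*

$$
\|\Sigma-\Sigma_K\|_{\rm HS}+\frac1N\|G-G_K\|_F+W_2(\beta,\beta_K)\le C\Delta .
$$

*Moreover, for every affine classifier on $L^2(\rho;\mathbb R^d)$ and every $t>0$, at most $CN\Delta^2/t^2$ of the measures with margin greater than $t$ change label.*

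The proof is in Appendix D. For $\Sigma$ and $G$, this improves the rate $K^{-1/(2d)}$ obtained for MMQ and needs no Lipschitz assumption. Our lower bounds concern the embeddings, and we do not claim that the rate is optimal for these aggregate quantities.

## 5 Conclusion

For large collections of measures with Lipschitz transport maps, the worst-case LOT errors are as follows.

| Representation with $K$ atoms | Order of $\mathcal E_{\rm LOT}$ |
|---|---|
| Mean measure quantization | $K^{-1/(2d)}$ |
| Regular grid, best weights | $K^{-2/(3d)}$ |
| Best shared support, best weights | $K^{-2/(3d-1)}$ |
| A separate support for each measure | $K^{-1/d}$ |

The last three rows also hold for arbitrary measures on $Q$.

One limitation is computational. Our weights are built from transport potentials, so the results describe the best possible representation and do not give a preprocessing step as cheap as Voronoï counting. Formula (1) can be applied to any convex approximation of $\psi$ with gradient in $Q$, and its gradient error then adds to the bound. We leave open whether the optimal rate can be reached without solving a transport problem, and whether the logarithm in Proposition 3.4 is needed.

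## A Sections of a convex potential

Let $\varphi$ be convex and Lipschitz on $Q$, with $\nabla\varphi\in[0,2]^d$ almost everywhere. At an interior point $y$ of differentiability, put $x_y=\nabla\varphi(y)$ and

$$
g_y(x)=\varphi(y)+\varphi^*(x)-x\cdot y=\max_{y'\in Q}\{\varphi(y)+x\cdot(y'-y)-\varphi(y')\}. \tag{2}
$$

This function is convex and nonnegative, and it vanishes only at $x_y$. For $\epsilon>0$, define the *section* and its radius by

$$
S(y,\epsilon)=\{x:g_y(x)\le\epsilon\},\qquad r(y,\epsilon)=\max_{x\in S(y,\epsilon)}|x-x_y|.
$$

The section is compact and convex, and it contains $B(x_y,\epsilon/\sqrt d)$. We use three elementary facts.

**(S1)** The function $r(y,\cdot)$ is nondecreasing, with limits $0$ and $\infty$. It is continuous, since convexity gives $r(y,s\epsilon)\le s\,r(y,\epsilon)$ for $s\ge1$.

**(S2)** The atom $\nabla\varphi_X(y)$ minimizes $g_y$ over $X$, with ties broken arbitrarily. Write $e(y)=|\nabla\varphi_X(y)-x_y|$. If $X$ meets $S(y,\epsilon)$, then $e(y)\le r(y,\epsilon)$. If $X\subset\Omega$, then $e(y)\le C\min\{1,e(y)\}$.

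**(S3)** If $\varphi$ is $\lambda$-strongly convex, then (2) gives $g_y(x)\le|x-x_y|^2/(2\lambda)$. If also $r(y,\epsilon)\ge\ell$, then

$$
|S(y,\epsilon)\cap B(x_y,\ell)|\ge c\,\ell\,\min\{\sqrt{\lambda\epsilon},\ell\}^{n}.
$$

Indeed, this convex set contains the ball of radius $\min\{\sqrt{\lambda\epsilon},\ell\}$ about $x_y$ and a point at distance $\ell$ from $x_y$.

**Lemma A.1.** *For every $\epsilon>0$, $\ \int_Q\min\{1,r(y,\epsilon)\}^2\,dy\le 80d\,\epsilon$.*

*Proof.* Let $f:[0,1]\to\mathbb R$ be the restriction of $\varphi$ to a line in the $j$-th coordinate direction, and write $t=y_j$. By (2), every $x\in S(y,\epsilon)$ satisfies

$$
x_j-f'(t)\le R(t):=\inf_{0<u\le1-t}\frac{f(t+u)-f(t)+\epsilon}{u}-f'(t).
$$

A symmetric bound holds for $f'(t)-x_j$. After summing over the $2d$ signed directions and applying Fubini's theorem, it suffices to show that $\int_0^1\min\{1,R\}^2\le40\epsilon$.

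Follow the graph of the subdifferential of $f$ from $(t_0,p_0)=(0,f'(0+))$. It is a continuous monotone curve that ends in a vertical ray above $t=1$. While $t_k<1$, we can therefore choose a later point $(t_{k+1},p_{k+1})$ on it with

$$
(t_{k+1}-t_k)\,h_k=\epsilon,\qquad h_k=p_{k+1}-p_k.
$$

If $t_{k+1}<1$ then $h_k\le2$. So the process stops at some $t_m=1$, and $\sum_{k\le m-2}h_k\le2$.

Let $t\in(t_k,t_{k+1})$. Taking $u=t_{k+1}-t$ gives $R(t)\le h_k+\epsilon/(t_{k+1}-t)$. If $k\le m-2$, taking $u=t_{k+2}-t$ gives $R(t)\le h_k+2h_{k+1}$. Set $\bar h_k=\min\{1,h_k\}$ for $k<m$, and $\bar h_m=1$. In all cases,

$$
\min\{1,R(t)\}\le\bar h_k+\min\Big\{\frac{\epsilon}{t_{k+1}-t},\,2\bar h_{k+1}\Big\}.
$$

Since $\int_0^\infty\min\{\epsilon/u,b\}^2du=2\epsilon b$, the square of the right side has integral at most $2\epsilon\bar h_k+8\epsilon\bar h_{k+1}$ over $(t_k,t_{k+1})$. We conclude using $\sum_{k\le m}\bar h_k\le4$. ∎

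**Lemma A.2.** *If $\mu=(\nabla\varphi)_\#\rho$ and $S=S(y,\epsilon)$, then $|S|\,\mu(S)\ge c\,\epsilon^d$.*

*Proof.* Let $D=S-x_y$, and let $D^\circ$ be its polar. John's theorem gives a centered ellipsoid $E$ with $|E|\le|D|$ and $D\subset D-D\subset2dE$. Hence $|D||D^\circ|\ge c$.

By (2) and convexity, $g_y(x_y+u)\le\max_{y'\in Q}u\cdot(y'-y)$. Thus $D\supset\epsilon(Q-y)^\circ$, and so $y+\epsilon D^\circ\subset Q$.

Let $v$ be an interior point of $\epsilon D^\circ$ at which $x=\nabla\varphi(y+v)$ exists. Then $x$ minimizes $z\mapsto g_y(z)-v\cdot z$, so $g_y(x)\le v\cdot(x-x_y)$. Suppose that $g_y(x)>\epsilon$. Then $u=\epsilon(x-x_y)/g_y(x)$ belongs to $D$ by convexity, and $v\cdot u\ge\epsilon$. This contradicts the choice of $v$. Hence $x\in S$, and $\mu(S)\ge\epsilon^d|D^\circ|$. ∎

**Lemma A.3.** *Let $X\subset\Omega$ be a random finite nonempty set, let $0<\delta\le1$, and let $\alpha\in\{n/2,d/2\}$. Suppose that for almost every $y$,*

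$$
\mathbb P\big(X\cap S(y,\epsilon)=\emptyset\big)\le\exp\big(-c(\epsilon/\delta^2)^\alpha\big)+C\delta^2
\quad\text{whenever }\delta\le r(y,\epsilon)\le1 .
$$

*Then $\mathbb E\|\nabla\varphi_X-\nabla\varphi\|^2\le C\delta^2$.*

*Proof.* Let $\xi\ge0$ be a random variable with $\mathbb P(\xi\ge s)=\exp(-cs^\alpha)$. For $t\in[\delta,1]$, use (S1) to choose $\epsilon$ with $r(y,\epsilon)=t$. By (S2),

$$
\mathbb P(e(y)>t)\le\mathbb P(\delta^2\xi\ge\epsilon)+C\delta^2\le\mathbb P\big(r(y,\delta^2\xi)\ge t\big)+C\delta^2 .
$$

Integrating against $2t\,dt$ gives

$$
\mathbb E\min\{1,e(y)\}^2\le C\delta^2+\mathbb E\min\{1,r(y,\delta^2\xi)\}^2.
$$

Now integrate in $y$ and use Lemma A.1, $\mathbb E\xi\le C$ and (S2). ∎

## B Proofs of the upper bounds

### B.1 Proof of Theorem 3.1(i) and Proposition 3.5(i)

It suffices to bound the expected squared error for each input $\mu=\mu^{(i)}$. Let $\psi$ be its potential.

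*The regularized case.* Suppose that $\mu$ is supported on $M$, and let $0<\delta\le1$. Put $A=M+[-\delta,2\delta]^d\subset\Omega$. Assume that the atoms are drawn independently from a law on $\Omega$ that dominates $cK^{-1}\delta^{-(3d-1)/2}$ times Lebesgue measure on $A$.

Take $\varphi=\psi+\frac\delta2|y|^2$, so that $B(x_y,\delta)\subset A$ for almost every $y$. If $r(y,\epsilon)\ge\delta$, then (S3) gives

$$
|S(y,\epsilon)\cap A|\ge c\,\delta^{(3d-1)/2}\min\{\epsilon/\delta^2,\,1/\delta\}^{n/2}.
$$

The probability that $X$ misses the section is therefore at most

$$\exp\big(-c(\epsilon/\delta^2)^{n/2}\big)+\exp\big(-c\delta^{-n/2}\big).$$

The last term is at most $C\delta^2$, so Lemma A.3 applies. Since $\|\nabla\varphi-T^\mu\|\le\sqrt d\,\delta$, we obtain $\mathbb E\|T^{\mu_{X,\delta}}-T^\mu\|^2\le C\delta^2$.

With $M=Q$ and $\delta=K^{-2/(3d-1)}$, this proves Theorem 3.1(i) when $\lambda=\Delta$. For Proposition 3.5(i), sample uniformly from $A$ and use $|A|\le C\mathcal N(M,\delta)\delta^d$.

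*The case $\lambda=0$.* Here $\delta=\Delta\le1$ satisfies $\delta^d=\sqrt N/K$, and $\varphi=\psi$. If $r(y,\epsilon)\le1$, then $S=S(y,\epsilon)\subset\Omega$. By the arithmetic–geometric mean inequality and Lemma A.2, each atom falls in $S$ with probability at least

$$
\frac12\Big(\frac{|S|}{4^d}+\frac{\mu(S)}N\Big)\ge c\sqrt{\epsilon^d/N}.
$$

So $X$ misses $S$ with probability at most $\exp(-c(\epsilon/\delta^2)^{d/2})$, and Lemma A.3 concludes the proof. ∎

### B.2 Proof of Theorem 3.2(i)

Put $\delta=\delta_K(\lambda)$. The definition of $\delta$ and the range of $\lambda$ give

$$
\delta^2\le\lambda\le\delta\le1,\qquad \lambda(\delta\sqrt\lambda)^n=1/K. \tag{3}
$$

Let $X$ consist of $K$ independent uniform points of $\Omega$. Fix an input $\mu$ with an $L$-smooth potential $\psi$, and put $\varphi=\psi+\frac\lambda2|y|^2$. In this proof, the maximum defining $\varphi^*$ is taken over all of $\mathbb R^d$. Facts (S1) and (S3) remain valid, and smoothness gives

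$$
g_y(x)\ge\frac{|x-x_y|^2}{2(L+1)}. \tag{4}
$$

*Choice of the weights.* For each integer $1\le s\le1/\lambda$, let $\epsilon_s$ be the least $\epsilon\ge\delta^2$ with $r(y,\epsilon)\ge s\lambda$. Set

$$D_s=S(y,\epsilon_s)\cap B(x_y,s\lambda)\subset\Omega.$$

By (S3) and (3), $|D_s|\ge cs/K$. Thus $X$ misses $D_s$ with probability at most $e^{-cs}$.

Let $\sigma=\sigma(y)$ be the first $s$ for which $X$ meets $D_s$, and let $q(y)$ minimize $g_y$ over $X\cap D_\sigma$. If there is no such $s$, set $\sigma=4\sqrt d/\lambda$ and let $q(y)$ minimize $g_y$ over $X$. Break ties by a fixed ordering. Then

$$|q(y)-x_y|\le\sigma\lambda,\qquad\mathbb E\sigma^2\le C.$$

Define $\nu=q_\#\rho$. The coupling $(q,T^\mu)_\#\rho$ shows that $\mathbb EW_2^2(\mu,\nu)\le C\lambda^2$.

*The transport map of $\nu$.* We claim that every $x\in X$ satisfies

$$
g_y(x)-g_y(q(y))\ge\frac{|x-x_y|^2-4\sigma^2\lambda^2}{4(L+1)}-\delta^2 . \tag{5}
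$$

There are three cases.

- If $X$ misses every $D_s$, the left side is nonnegative and the right side is negative.
- If $\epsilon_\sigma=\delta^2$, then $g_y(q(y))\le\delta^2$, and (4) gives the claim.
- If $\epsilon_\sigma>\delta^2$, then $r(y,\epsilon_\sigma)=\sigma\lambda$. So $D_\sigma$ is the whole section and $q(y)$ minimizes $g_y$ over $X$. This proves (5) when $|x-x_y|\le2\sigma\lambda$. Otherwise the midpoint of $x$ and $x_y$ lies outside the section, so $g_y(x)\ge2\epsilon_\sigma\ge2g_y(q(y))$. The left side of (5) is then at least $g_y(x)/2$, and (4) applies.

The maps $T^\nu$ and $q$ have the same law, and $T^\nu$ maximizes the correlation with $y$. Hence

$$\int g_y(T^\nu(y))\,d\rho\le\int g_y(q(y))\,d\rho.$$

Integrating (5) with $x=T^\nu(y)$ yields

$$
\|T^\nu-\nabla\varphi\|^2\le4\lambda^2\int\sigma^2d\rho+4(L+1)\delta^2 .
$$

Since $\lambda\le\delta$, it follows that $\mathbb E\|T^\nu-T^\mu\|^2\le C(L+1)\delta^2$. After averaging over the inputs, the sum $\mathcal E_W^2/\lambda^2+\mathcal E_{\rm LOT}^2/((L+1)\delta^2)$ has expectation at most $C$. Some realization of $X$ therefore satisfies both bounds. ∎

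### B.3 Upper bounds in Proposition 3.4

(i) Let $\delta\le1/2$, and fix a $(\delta^{3/2}/8)$-net of $\Omega$ with at most $C\delta^{-3d/2}$ points. Call a *needle* any subset of $\Omega$ that is the $(\delta^{3/2}/4)$-neighborhood of a segment of length at least $\delta/4$ with endpoints in the net. There are at most $C\delta^{-3d}$ needles, each of volume at least $c\delta^{(3d-1)/2}$. By random sampling and a union bound, some set $X\subset\Omega$ of at most $C\delta^{-(3d-1)/2}\log(1/\delta)$ points meets all of them.

Given $\mu$, take $\varphi=\psi+\frac\delta2|y|^2$. Let $\epsilon\ge\delta^2$ be least with $r(y,\epsilon)\ge\delta$. The convex set $S(y,\epsilon)\cap B(x_y,\delta)\subset\Omega$ contains $B(x_y,\delta^{3/2})$ and a point at distance $\delta$ from $x_y$. It therefore contains the $(\delta^{3/2}/2)$-neighborhood of a segment of length $\delta/2$, and hence a needle. By (S2),

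$$e(y)\le r(y,\epsilon)=\max\{\delta,r(y,\delta^2)\}.$$

Lemma A.1 and (S2) bound the LOT error by $C\delta$. Finally, take $\delta$ to be a large constant times $(\log K/K)^{2/(3d-1)}$. If this exceeds $1/2$, one atom suffices.

(ii) Take $\delta=\eta^{2/3}$ and the same $\varphi$. Some grid point lies within $\sqrt d\,\eta$ of $x_y$, and by (S3) it belongs to $S(y,d\delta^2)$. Lemma A.1 and (S2) again give an error of at most $C\delta$. ∎

## C Proofs of the lower bounds

We construct a transport map that is constant on many small disjoint ellipsoids. Convexity of the cells forces a good approximation to use about as many atoms as there are ellipsoids. These atoms must lie in a thin set, so translates of the measure cannot share them.

### C.1 The construction

Let $Z=\mathbb Z^d+B(0,1/8)$ and $v=|B(0,1/8)|$.

**Lemma C.1.** *Every convex body $P\subset\mathbb R^d$ of diameter at least $2$ satisfies $|P\setminus Z|\ge2^{-d-2}|P|$.*

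*Proof.* The balls of $Z$ have diameter $1/4$ and mutual distance at least $3/4$. A unit segment meets at most two of them, so at least half of it lies outside $Z$. Consequently, at least a quarter of any segment of length at least $1$ lies outside $Z$.

Choose $p,p'\in P$ with $|p-p'|\ge2$. The chords of $P$ parallel to $p'-p$ and of length at least $1$ cover $(P+p)/2$, which has volume $2^{-d}|P|$. Fubini's theorem concludes the proof. ∎

Define $H:\mathbb R^d\to\mathbb R^d$ by

$$
H(u)=\mathbf k+\big(2|u-\mathbf k|-\tfrac14\big)_+\frac{u-\mathbf k}{|u-\mathbf k|}
\qquad\text{if }0<|u-\mathbf k|\le\tfrac14\text{ for some }\mathbf k\in\mathbb Z^d,
$$

and $H(u)=u$ elsewhere. This map is Lipschitz, and its Jacobian is symmetric with eigenvalues in $[0,2]$ almost everywhere. It is therefore the $2$-Lipschitz gradient of a convex function. It commutes with integer translations, maps each box with integer vertices into itself, and sends $Z$ into $\mathbb Z^d$. Outside $Z$, its first coordinate $H_1(u)$ is an integer only if $u_1$ is. Hence

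$$
m(\gamma):=\big|\{u\in Q\setminus Z:\ \mathrm{dist}(H_1(u),\mathbb Z)\le4\gamma\}\big|\longrightarrow0\quad\text{as }\gamma\to0 .
$$

Fix $\gamma\in(0,1)$, depending only on $d$, such that

$$
\gamma^2+2^{d+2}\big(\gamma^2+m(\gamma)\big)\le v/2. \tag{6}
$$

Let $a\le b\le1$ be reciprocals of integers. Put $\lambda=a^2/b^2$ and $\Lambda=\mathrm{diag}(1/a,1/b,\dots,1/b)$. For $z\in[0,1/2]^d$, define

$$
T_z(y)=z+\frac{a^2}2\,\Lambda H(\Lambda y),\qquad\mu_z=(T_z)_\#\rho .
$$

The map $T_z$ is the $1$-Lipschitz gradient of a convex function on $\mathbb R^d$, and

$$T_z(Q)\subset z+[0,1/2]\times[0,\lambda/2]^n\subset Q.$$

So $\mu_z$ is a $1$-smooth measure on $Q$, with transport map $T_z$.

Fix $0<w\le\min\{\gamma a,\lambda\}$, and let $A_z$ be the closed $w$-neighborhood of

$$F_z=z+\big(\tfrac a2\mathbb Z\times[0,\lambda]^n\big).$$

Call a cell $P$ *small* if $\Lambda P$ has diameter less than $2$.

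**Lemma C.2.** *Let $\nu$ have finite support, with*

$$
W_2(\nu,\mu_z)\le\gamma w\qquad\text{and}\qquad\|T^\nu-T_z\|\le\gamma^2a. \tag{7}
$$

*Then the small cells of the atoms of $\nu$ in $A_z$ have total volume at least $v/2$. In particular, $\nu$ has at least $c\,a^{-1}b^{-n}$ atoms in $A_z$.*

*Proof.* Let $Y=Q\cap\Lambda^{-1}Z$ and $U=\{y\in Q:T^\nu(y)\in A_z\}$. By periodicity, $|Y|=v$. Since $T_z(Y)\subset F_z$, we have $\mu_z(F_z)\ge v$. Markov's inequality for an optimal coupling of $\nu$ and $\mu_z$ then gives

$$|U|=\nu(A_z)\ge v-\gamma^2.$$

Outside a set of volume at most $\gamma^2$, we have $|T^\nu-T_z|\le\gamma a$. At such a point $y$ of $U$,

$$\mathrm{dist}(H_1(\Lambda y),\mathbb Z)\le2(w+\gamma a)/a\le4\gamma.$$

By periodicity again, $|U\setminus Y|\le\gamma^2+m(\gamma)$.

Up to a null set, $U$ is a union of convex cells. Apply Lemma C.1 to the images under $\Lambda$ of those that are not small. Their total volume is at most $2^{d+2}|U\setminus Y|$. By (6), the small cells in $U$ have total volume at least $v/2$. Each has volume at most $2^dab^n$, which gives the count. ∎

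**Proposition C.3.** *There is $c_0\in(0,1)$, depending only on $d$, with the following property. Let $a,\lambda,w>0$ satisfy $a^2\le\lambda\le1$ and $w\le\min\{a,\lambda\}$, and suppose that*

$$
K\le c_0\,\min\Big\{N,\ \frac aw\lambda^{-n}\Big\}\,a^{-d}\lambda^{n/2}. \tag{8}
$$

*Then there are $N$ $1$-smooth measures on $Q$ for which every $K$-quantization satisfies $\mathcal E_W\ge c_0w$ or $\mathcal E_{\rm LOT}\ge c_0a$.*

*Proof.* Put $b=a/\sqrt\lambda\in[a,1]$. Round $1/a$ and $1/b$ up to integers, reset $\lambda=a^2/b^2$, and replace $w$ by $\gamma w/4$. Each parameter changes by a bounded factor, and the construction above now applies.

Consider the shifts $z=(z_1,z')$ with

$$z_1\in w\mathbb Z\cap[0,a/2),\qquad z'\in\lambda\mathbb Z^n\cap[0,1/2]^n.$$

Their number is $N_0\ge c(a/w)\lambda^{-n}$. Since $w\le\lambda$, each point of $\mathbb R^d$ belongs to at most $C$ of the sets $A_z$.

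Assign the shifts cyclically to the $N$ indices, and let $\mu^{(i)}=\mu_{z(i)}$. For any set $X$ of at most $K$ points,

$$
\frac1N\sum_{i=1}^N\#(X\cap A_{z(i)})\le\frac{CK\lceil N/N_0\rceil}{N}\le\frac{CK}{\min\{N,N_0\}}\le Cc_0\,a^{-1}b^{-n},
$$

where we used (8) and $a^{-1}b^{-n}=a^{-d}\lambda^{n/2}$. If $c_0$ is small, at least half of the indices have fewer atoms in $A_{z(i)}$ than Lemma C.2 requires. So one of the two inequalities in (7) fails for at least a quarter of the indices. This gives $\mathcal E_W\ge\gamma w/2$ or $\mathcal E_{\rm LOT}\ge\gamma^2a/2$. Decreasing $c_0$ if necessary completes the proof. ∎

### C.2 Proof of Theorems 3.1(ii) and 3.2(ii)

For Theorem 3.1(ii), take $\lambda=\max\{N^{-1/n},\Delta\}$ and $a=w=c_0^{1/d}\Delta$. The minimum in (8) equals $\lambda^{-n}$. The definition of $\Delta$ gives

$$
K\le\Delta^{-d}\min\{\sqrt N,\Delta^{-n/2}\}=c_0\,a^{-d}\lambda^{-n/2},
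$$

which is (8). Since $\mathcal E_W\le\mathcal E_{\rm LOT}$, both alternatives in Proposition C.3 imply $\mathcal E_{\rm LOT}\ge c\Delta$.

For Theorem 3.2(ii), put $w=2\lambda/c_0$ and $a=c_0^{1/n}\delta_K(w)$. Then

$$
a=c\,\delta_K(\lambda),\qquad a^nw^{(d+1)/2}=c_0/K.
$$

Since $w\ge K^{-1/d}$, we also have $a^2\le w$.

Suppose first that $w\le a$, so that $w\le a\le1$. Apply Proposition C.3 with $w$ in the role of both $\lambda$ and $w$. We have $aw^{-d}\le K\le N$, so (8) holds with equality. Because $\mathcal E_W\le\lambda<c_0w$, we conclude that $\mathcal E_{\rm LOT}\ge c_0a$.

Suppose instead that $w>a$. Then $a^{(3d-1)/2}\le1/K$. Since $N\ge K$, this gives $a\le K^{-2/(3d-1)}=\Delta$, and Theorem 3.1(ii) yields the claim. ∎

### C.3 Lower bounds in Propositions 3.4 and 3.5

Use the construction with $a=\lambda=b^2$ and $w=\gamma a$. Since $W_2(\nu,\mu_z)\le\|T^\nu-T_z\|$, the second inequality in (7) now implies the first.

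*The grid.* Let $\nu$ be supported on $\eta\mathbb Z^d\cap\Omega$, and suppose that $\|T^\nu-T_0\|\le\gamma^2a$. Write each atom as $(x_1,x')$. The atoms in $A_0$ have at most $(3a/\eta+1)^n$ distinct values of $x'$.

Two atoms with the same $x'$ have cells separated by a hyperplane $y_1=\text{const}$. A small cell meets each such hyperplane in area at most $(2b)^n$. So the small cells with a given $x'$ have total volume at most $(2b)^n$. Lemma C.2 now gives

$$
v/2\le\big(6b^3/\eta+2b\big)^n.
$$

This is false for $b=1/\lceil C\eta^{-1/3}\rceil$ with $C$ large. For that choice, every $\nu$ on the grid has error greater than $\gamma^2b^2\ge c\eta^{2/3}$.

*Thin supports.* Take $b=1/\lceil\delta^{-1/2}\rceil$, so that $\delta/4\le a\le\delta$. Use the shifts

$$
z\in\{0\}\times\big(a\mathbb Z\cap[0,1/2]\big)^{k-1}\times\{0\}^{d-k}.
$$

There are at least $c\delta^{1-k}$ of them, and exactly one when $k=1$. The measures $\mu_z$ are supported on $M$, and the sets $A_z$ have bounded overlap. If $\mathcal E_{\rm LOT}\le\gamma^2a/2$, then (7) holds for at least half of the shifts. Lemma C.2 gives

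$$K\ge c\,\delta^{1-k}a^{-1}b^{-n}\ge c\,\delta^{-k-n/2}.\qquad∎$$

## D Proof of Proposition 4.1

Take a realization from Theorem 3.1(i) with $\mathcal E_{\rm LOT}\le C\Delta$. Put $\tilde\Phi_i=T^{\nu^{(i)}}-\mathrm{Id}$ and $e_i=\|\Phi_i-\tilde\Phi_i\|$. We have $\|\Phi_i\|\le\sqrt d$, and $\|\tilde\Phi_i\|\le3\sqrt d$ because $X\subset\Omega$. Splitting the differences as in Gachon et al. (2026) gives

$$
\|\Phi_i\otimes\Phi_i-\tilde\Phi_i\otimes\tilde\Phi_i\|_{\rm HS}\le4\sqrt d\,e_i,\qquad
|G_{ij}-(G_K)_{ij}|\le\sqrt d\,(e_i+3e_j).
$$

Hence $\|\Sigma-\Sigma_K\|_{\rm HS}$ and $N^{-1}\|G-G_K\|_F$ are each at most $4\sqrt d\,\mathcal E_{\rm LOT}$. Coupling the barycenters through $\rho$ gives $W_2(\beta,\beta_K)\le\frac1N\sum_ie_i\le\mathcal E_{\rm LOT}$.

Finally, a measure with margin greater than $t$ can change label only if $e_i>t$. By Markov's inequality, this holds for at most $N\mathcal E_{\rm LOT}^2/t^2$ indices. ∎
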